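\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\Up}{U_{\mathrm{prompt}}}
\newcommand{\Uo}{U_{\mathrm{order}}}
\newcommand{\Ui}{U_{\mathrm{int}}}
\newcommand{\Uc}{U_{\mathrm{call}}}
\title{Safe Votes for LLM Judges:\\From Repeat Depth to an Exact Error Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An LLM judge can favor the correct answer on average over prompts and candidate orders while a balanced vote of its calls favors the wrong one. We ask whether some other way of combining the calls is \emph{safe}: never less likely than one call to return the answer that the judge favors. The answer depends on the number $R$ of calls allowed in each of the $L$ prompt--order cells. With $R=1$, no safe rule improves on one call for any judge. With $R\ge2$, safe rules can be consistent, but the exponential accuracy of majority voting is lost. The best error decays as $L^{-(R-1)}$, and we find its exact constant as a function of the distribution of cell laws. For $R=2$, the constant is determined by the margin and by the prompt, order, and interaction components that balancing was meant to cancel. On close items, safe rules with two calls per cell stay a fixed distance behind the majority, whereas three calls suffice to reproduce its verdict asymptotically. The lower bounds cover adaptive procedures and need only that the vote never be worse than a fair coin. Drawing a small share of calls with replacement restores exponential accuracy and keeps the guarantee.
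\end{abstract}

\section{Introduction}
Take a judge with six prompts. Under four of them, it always selects the correct answer when that answer is shown first, and selects it with probability .53 when it is shown second. Under the other two, it never selects the correct answer. One call with a random prompt and order is correct with probability .510. Now draw two distinct prompts, query both orders, and settle ties with a fair coin. This vote costs four times as much and is correct with probability .497. Is there a way to combine balanced calls that never loses to one call when the judge favors the correct answer?

The question comes from Feng et al.\ \cite{feng}, who describe a judge by its verdict law in each prompt--order cell. Their balanced designs never have higher squared-error risk than one call, yet can be less accurate, so they choose between one call and voting by measurement. In their two-cell model of position dependence, fair tie-breaking removes the loss. The example shows that it need not do so once prompts differ.

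Majority voting on the full grid nearly has the guarantee we want. With $B$ calls, it is at least as accurate as one call whenever the judge's margin is at least $2/B$, by Hoeffding's binomial comparison \cite[Theorem~4]{hoeffding}. Only a thin band of margins remains, and one might expect a small change to cover it. We show that covering the band changes the error at large margins too, from exponential to polynomial in the number of cells.

\paragraph{Relation to existing work.}
Jury theorems for unequal voters establish consistency under average competence \cite{owen}, give examples in which the majority is worse than a coin \cite{grofman}, and show that it beats a random voter when every voter is competent \cite{benyashar}. These results concern the majority rule, and we optimize over all rules. For language models, Liu \cite{liu} studies what two calls per question reveal about majority accuracy. The recent paper \cite{dominate} is closest in aim. It seeks rules that dominate a single query when competence holds on average across questions, each with its own answer. Here all cells address one item, and the average is over ways of presenting it.

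Statistically, a vote that is never worse than a coin is an unbiased level-$1/2$ test about an average of unequal success probabilities. Valid tests and optimal one-sided confidence bounds for this average are known \cite{hoeffding,mattner}. Our starting point is classical: unbiasedness forces constant power on the boundary of the null \cite{lehmann}. McCormack \cite{mccormack} combines this fact with polynomial algebra to determine when nontrivial unbiased multinomial tests exist, and Proposition~\ref{prop:factor} is an elementary use of that idea. We determine the best attainable error when the number of parameters grows and the observations per parameter stay bounded. We know of no earlier rate or constant for this problem. The lower bound also uses moment-matching priors \cite{lepski} and the fact that finite exchangeable laws are signed mixtures of iid laws \cite{kerns}.

\paragraph{Contributions.}
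Table~\ref{tab:map} summarizes the results, which fall into three parts.

\noindent\emph{An exact error law.}
One call per cell permits no safe gain (Proposition~\ref{prop:factor}). For each $R\ge2$, we find the local minimax error with its constant, and one sequence of safe rules attains it at every nonzero margin (Theorem~\ref{thm:law}).

\noindent\emph{Close items.}
A closed-form rule with two calls per cell resolves margins of order $L^{-1/2}$ (Proposition~\ref{prop:two}). Matching the majority at that scale is possible exactly when $R\ge3$ (Theorem~\ref{thm:local}).

\noindent\emph{Design.}
Safety, exponential accuracy, and nearly the full precision of a balanced grid become compatible once a small share of cells is drawn with replacement (Proposition~\ref{prop:design}).

\begin{table}[ht]\centering\small
\caption{Rules with at most $R$ calls in each of $L$ cells, as $L\to\infty$.}
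\label{tab:map}\smallskip
\begin{tabular}{lll}\toprule
Rule & Error at a fixed margin $m>0$ & At margins of order $L^{-1/2}$\\\midrule
Majority (not safe) & at most $e^{-RLm^2/2}$ & reference\\
Best safe, $R=1$ & $(1-m)/2$ & no gain over one call\\
Best safe, $R=2$ & $(1-m-\Uc+o(1))/(Lm^2)$ & gains, but trails the majority\\
Best safe, $R\ge3$ & $(c_R+o(1))/L^{R-1}$ & matches the majority\\\bottomrule
\end{tabular}
\end{table}

\section{Safe Votes and One Call per Cell}
Fix an item, $K$ prompts, and two orders, giving $L=2K$ equally weighted cells. Code the two candidates as $\pm1$. Calls are independent, and a call in cell $a$ has mean $x_a$. A \emph{judge} is a vector $x\in[-1,1]^L$. Its margin and call component are
\[
m=\frac1L\sum_ax_a,\qquad \Uc=\frac1{2L}\sum_a(1-x_a^2).
\]
The components $\Up$, $\Uo$, and $\Ui$ of \cite{feng} are half the mean squares of the prompt effects, order effects, and interactions in the $K\times2$ table $x$. The four components sum to $(1-m^2)/2$. Tie and invalid outputs can be recoded as fair coins, which preserves the margin and all our upper bounds for the recoded judge.

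A \emph{rule} maps the grid $y\in\{\pm1\}^{L\times R}$ of calls to a number $f(y)\in[-1,1]$ and returns $+1$ with probability $(1+f(y))/2$. Any randomized or adaptive procedure that makes at most $R$ calls per cell defines a rule, because it can be run on a grid drawn in advance. An abstention is scored as a fair coin. Write $F(x)=\E_xf$. For $m\ne0$, the probability of missing the favored candidate is
\[
\err(x)=\tfrac12\{1-\sgn(m)F(x)\}.
\]
This is the gold error when the judge favors the gold answer. One call in a random cell has $F=m$.

A rule is \emph{safe} if $\err(x)\le(1-|m|)/2$ for every judge with $m\ne0$. It is \emph{faithful} if it meets the weaker requirement $\err(x)\le1/2$. All our constructions are safe, and all our lower bounds hold for faithful rules.

\begin{proposition}[Factorization]\label{prop:factor}
A faithful rule has $F=mG$, where $G$ is a polynomial of degree at most $R-1$ in each variable and $0\le G\le RL$ on $[-1,1]^L$. The rule is safe if and only if $G\ge1$ there. For $R=1$, every faithful rule has $F=cm$ with $c\in[0,1]$, and so is never more accurate than one call.
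\end{proposition}

The four-call designs D and E of \cite{feng} never repeat a cell. Hence no scoring of their calls is both faithful and better than one call on some judge. The same holds for a full grid with one call per cell, however many prompts it contains.

\section{Safety Turns Exponential Accuracy into a Power Law}
Repeated calls leave room for a nonconstant $G$. The factorization still constrains the rule far from $m=0$, because it also holds outside the cube of valid judges.

\begin{proposition}[The least-repeated cell]\label{prop:floor}
Suppose that a faithful rule uses at most $r$ calls from one particular cell. For every $m\in(0,(L-2)/(L-1)]$, some judge with margin $m$ has $\err(x)\ge\frac12(Lm+1)^{-r}$.
\end{proposition}

This floor holds whatever the number of calls in the other cells. When all cells have the same cap, their contributions add. Let $\mu_x$ be the empirical distribution of $x_1,\dots,x_L$, the cell-level version of the second-order response law of \cite{feng}. For a law $\mu$ on $[-1,1]$ with mean $m>0$, put $p=(1-z)/2$ and define
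\begin{equation}\label{eq:c}
c_R(\mu)=\frac{2^{R-1}}{m^R}\,\min_{\substack{0\le j\le R\\ j\ \mathrm{even}}}\int p^{R-j}(1-p)^j\,\mu(dz).
\end{equation}
For a negative mean, reflect $\mu$ first.

\begin{theorem}[Exact error law]\label{thm:law}
Fix $R\ge2$ and let $L\to\infty$.

(a) Let $\mu$ have mean $m\ne0$, let $0<\eta<|m|$, and let $\mathcal N_L$ contain the judges for which the first $R$ moments of $\mu_x$ are within $\eta$ of those of $\mu$. Every sequence of faithful rules satisfies
\[
\liminf_{L\to\infty}\ L^{R-1}\sup_{x\in\mathcal N_L}\err(x)\ge c_R(\mu).
\]

(b) There is a sequence of safe rules, depending only on $L$ and $R$, such that
\[
\err(x)=\frac{c_R(\mu_x)+o(1)}{L^{R-1}}
\]
uniformly over judges with $|m|\ge m_0$, for every fixed $m_0>0$.
\end{theorem}

The constant is positive whenever $\mu$ puts mass in $(-1,1)$. Thus the worst-case error at any margin in $(0,1)$ has order exactly $L^{-(R-1)}$, and each further repeat buys one power of $L$.

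\paragraph{The cancelled components return.}
For $R=2$ and $m>0$, the minimum in Equation~\eqref{eq:c} is at $j=0$. Since $\Uc$ is the cell average of $2p(1-p)$,
\begin{equation}\label{eq:c2}
c_2(\mu_x)=\frac{1-m-\Uc}{m^2}=\frac{\frac12(1-m)^2+\Up+\Uo+\Ui}{m^2}.
\end{equation}
A full grid removes prompt, order, and interaction variation from the variance of the tally. All three reappear in the error of the best safe vote. A change that converts call variation into these components at a fixed margin, as cooling can, raises this error. For a deterministic judge the majority never errs, while $c_2$ is as large as its margin allows.

\paragraph{A consequence for estimation.}
The sign of a median-unbiased estimator of $m$ is a faithful rule. With one call per cell, such an estimator is therefore nonpositive with probability at least $(1-m)/2$ when $m>0$, so it cannot be consistent. With any fixed $R$, it cannot concentrate exponentially fast uniformly over judges.

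\section{Three Calls per Cell Match the Majority on Close Items}
Balancing matters most at margins of order $L^{-1/2}$. There the per-call variance of the tally is $2\Uc$ on a balanced grid, against nearly one when cells are sampled independently. A simple safe rule already reaches this scale.

\begin{proposition}[A closed-form rule]\label{prop:two}
Let $R=2$ and $L\ge7$. Shuffle the two calls in each cell, and let $S'$ and $S''$ be the sums of the first and second calls. Averaging over shuffles, set
\[
f(y)=\sqrt{1+16/L}\;\E\!\left[\frac{S''}{\sqrt{S'^2+16L}}\;\middle|\;y\right].
\]
Then $|f|\le1$, the rule is safe, and $\err(x)\le17(1-m^2)/[4(L+16)m^2]$.
\end{proposition}

Reaching the scale is weaker than matching the majority, which takes one more call per cell.

\begin{theorem}[Two calls versus three]\label{thm:local}
(a) For $R=2$, there is $\delta>0$ such that, for all large $L$, every faithful rule has error at least $\delta$ above that of the majority on some judge with identical cells and $0<m\le.1$.

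(b) For $R\ge3$, the safe rules in Theorem~\ref{thm:law}(b) can be chosen so that, for every $u>0$,
\[
\sup_{x:\ \Uc\ge u}\Prob_x(\text{the rule and the majority return different verdicts})\longrightarrow0.
\]
\end{theorem}

The factorization explains the threshold. The factor $m$ uses up one call per cell, so $G$ must be computed from the other $R-1$. Their tally is noisier than the full tally, and matching the majority requires undoing the extra noise. With two remaining calls, the rule can estimate the noise level and deconvolve. With one, $G$ is an average of its nonnegative values on deterministic judges, which rules out the required deconvolution.

\section{From Balanced Grids to Safe Designs}
The lower bounds depend on a cap on the calls per cell. Sampling with replacement removes the cap without raising the total budget much.

\begin{proposition}[Sampling with replacement]\label{prop:design}
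(a) Draw $n$ prompts with replacement, query both orders, and take the majority with fair ties. This vote is safe and has error at most $e^{-nm^2/2}$. For $n=2$,
\[
1-\err(x)=\tfrac12+\tfrac12|m|\,(1+\Uc+2\Uo+2\Ui).
\]

(b) Fix $R\ge3$ and $\rho>0$. Make $n=\lceil\rho RL\rceil$ calls in independent uniform cells, and follow their tally if its absolute value is at least $n^{2/3}$. Otherwise apply the rule of Theorem~\ref{thm:local}(b) to a fresh grid. This procedure is safe. Its error is at most $\exp\{-n(|m|-n^{-1/3})_+^2/2\}$, and exceeds that of the balanced majority by at most $o(1)$, uniformly over $\Uc\ge u$ for each $u>0$.
\end{proposition}

Part (a) is the classical sign test. It repairs the opening example: allowing the two prompts to coincide raises accuracy from .497 to .513. It leaves prompt variation in the tally, however. Part (b) also removes that variation, for about a fraction $\rho$ of extra calls.

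\section{Conclusion}
A balanced vote can be guaranteed never to lose to one call when the judge favors the correct answer, and repeat depth sets the price. One call per cell allows no gain, two allow consistency, and three recover the majority on close items. At every fixed depth, the best error on clear items follows a power law whose constant is given by Equation~\eqref{eq:c}.

\paragraph{Limitations and future work.}
Safety preserves the judge's preference, so it gives no protection when that preference is wrong. The power law is the cost of an exact guarantee. The auxiliary rule $M$ in Section~\ref{app:upper} violates safety by at most $L^{-R}$ times a power of $\log L$, and its error at a fixed margin obeys the same bound. The optimal rules are asymptotic constructions, and we have not evaluated them on recorded judge calls. The neighborhoods in Theorem~\ref{thm:law}(a) allow any arrangement of the cell laws, so prior knowledge of the arrangement could lower the constant. The best two-call performance on close items and the case of more than two candidates remain open.

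\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\section*{Supplementary Material}
Throughout, $R$ is fixed, and $\Ot$ hides a fixed power of $\log L$.

\section{Factorization and the Finite-Grid Floor}
\paragraph{Proof of Proposition~\ref{prop:factor}.}
The polynomial $F(x)=\sum_yf(y)\prod_{a,r}(1+x_ay_{ar})/2$ has degree at most $R$ in each variable. Faithfulness means $mF\ge0$ on the cube. By continuity, $F$ vanishes on an open piece of the hyperplane $m=0$, and hence on all of it. Thus $F=mG$ for a polynomial $G$. Degrees in $x_a$ add under multiplication, so $G$ has degree at most $R-1$ in each variable.

Faithfulness and safety now read $G\ge0$ and $G\ge1$, first where $m\ne0$ and then everywhere by continuity. We have $|\partial F/\partial x_a|\le R$, and each judge is at $\ell_1$ distance $L|m|$ from a judge with zero margin. This gives $G\le RL$. If $R=1$, then $G$ is constant, and $F(1,\dots,1)\le1$ bounds it by one. \qed

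\paragraph{Proof of Proposition~\ref{prop:floor}.}
Choose $s\in(1,L-1]$ with $s-1/s=Lm$, and give the other cells means that sum to $s$. As a function of the mean $z$ of the chosen cell, the probability of returning $-1$ is
\[
A(z)=\sum_{j=0}^rb_j(1+z)^j(1-z)^{r-j},\qquad b_j\ge0.
\]
The polynomial identity $F=mG$ gives $A(-s)=1/2$. Taking absolute values term by term,
\[
\tfrac12\le\sum_jb_j(s-1)^j(s+1)^{r-j}=s^rA(-1/s).
\]
The judge with $z=-1/s$ has margin $m$, and $s\le Lm+1$. \qed

\section{The Error Law: Lower Bound}
We prove Theorem~\ref{thm:law}(a). By reflection, let $\mu$ have mean $m>0$. In this section, $\bar x$ denotes the margin of $x$, and $A=(1-F)/2$. Since $c_R$ is continuous in the moments, we may mix $\mu$ with a small multiple of the uniform law and shrink $\eta$. Thus assume that $\mu$ dominates a positive multiple of Lebesgue measure on $[-1,1]$.

Let $\nu$ be the signed measure whose density is the multiple of the $R$th Legendre polynomial for which
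\[
\int z^j\,d\nu=0\quad(0\le j<R),\qquad\int(-z)^R\,d\nu=1.
\]
Then $\mu_t=\mu+t\nu$ is a probability law with mean $m$ for $0\le t\le t_0$, where $t_0>0$ is fixed. For every real $t$, define $\alpha(t)=\int A\,d\mu_t^{\otimes L}$. Under $\mu^{\otimes L}$, the complement of $\mathcal N_L$ has exponentially small probability. It therefore suffices to show $\liminf L^{R-1}\alpha(0)\ge c_R(\mu)$. We may restrict to a subsequence on which $\alpha(0)=O(L^{1-R})$.

\paragraph{The average error is affine.}
By Proposition~\ref{prop:factor}, each monomial of $F=\bar xG$ has at most one variable with exponent $R$. Among the moments of $\mu_t$ up to order $R$, only the last depends on $t$. Hence $\alpha(t)=\alpha(0)+t\alpha'$ for all real $t$.

\paragraph{Positivity beyond valid judges.}
For a pattern $\xi\in\{\pm1\}^R$ with $j$ positive entries, put
\[
Q_t(\xi)=\int\prod_r\frac{1+z\xi_r}2\,\mu_t(dz)=\int p^{R-j}(1-p)^j\,d\mu+t\,2^{-R}(-1)^j.
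\]
Then $\alpha(t)=\sum_y\frac12(1-f(y))\prod_aQ_t(y_a)$. Let $t_*=2m^Rc_R(\mu)$. By Equation~\eqref{eq:c}, all the numbers $Q_{-t_*}(\xi)$ are nonnegative, even if $\mu_{-t_*}$ is a signed measure. Since $f\le1$, we obtain $\alpha(-t_*)\ge0$, that is,
\begin{equation}\label{eq:pos}
\alpha(0)\ge2m^Rc_R(\mu)\,\alpha'.
\end{equation}

\paragraph{The slope does not depend on the rule.}
Let $\chi$ be smooth and compactly supported, with $\chi(s)=1/s$ on $[m/2,2]$, and put $J(t)=\int\chi(\bar x)\,d\mu_t^{\otimes L}$. Let $S$ be a sum of $L-1$ independent draws from $\mu_t$. Taylor expansion in $z$ gives, uniformly on $[0,t_0]$,
\[
J'(t)=L\,\E\!\int\chi\Big(\frac{S+z}L\Big)\nu(dz)
=\frac{(-1)^R\,\E\chi^{(R)}(S/L)}{R!\,L^{R-1}}+O(L^{-R})
=\frac{m^{-R-1}+o(1)}{L^{R-1}}.
\]
On the event $|\bar x-m|\le L^{-1/4}$, we have $\chi(\bar x)-G=2A/\bar x$ with $A\ge0$. Its complement has probability at most $2e^{-\sqrt L/2}$, and $|G|\le RL$. Therefore
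\[
J(t)-\int G\,d\mu_t^{\otimes L}=\Big(\frac2m+o(1)\Big)\alpha(t)+O(Le^{-\sqrt L/2}),\qquad t\in\{0,t_0\}.
\]
The integral of $G$ does not depend on $t$, by its degree. Subtracting the two equations first shows $\alpha(t_0)=O(L^{1-R})$ and then gives $\alpha'=(\frac12m^{-R}+o(1))L^{1-R}$. Substitution in Equation~\eqref{eq:pos} completes the proof. \qed

\section{The Error Law: An Optimal Safe Rule}\label{app:upper}
We prove Theorem~\ref{thm:law}(b) for large $L$. For the remaining $L$, use one call.

\subsection{Holding out one call per cell}
Shuffle the calls independently within each cell. Retain the first $R-1$, and let $m^{\rm h}$ be the mean of the $L$ held-out calls. For a possibly randomized statistic $\Gamma$ of the retained calls, define $T\Gamma(y)=\E[m^{\rm h}\Gamma\mid y]$. Under any judge the held-out and retained calls are independent, so
\begin{equation}\label{eq:hold}
\E_xT\Gamma=m\,\E_x\Gamma.
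\end{equation}
We need $|T\Gamma|\le1$ for every grid and $\E_x\Gamma\ge1$ for every judge.

Let $u_j$ be the product of $j$ distinct calls in a cell, averaged over the choice of calls and over cells. Thus $u_0=1$, $u_1$ is the mean verdict, and $\E_xu_j$ is the $j$th moment of $\mu_x$. Define $u'_j$, $j<R$, in the same way from the retained calls. Given $y$, each $u'_j$ is an average of $L$ independent bounded terms and has mean $u_j$. Likewise, $m^{\rm h}$ is such an average with mean $u_1$.

Given $y$, the shuffled calls of a uniform cell have law
$Q(\xi)=2^{-R}\sum_{I\subseteq[R]}u_{|I|}\prod_{r\in I}\xi_r$. For $\sigma=\pm1$,
\begin{equation}\label{eq:slack}
0\le2^R\min\{Q(\xi):\xi_1\cdots\xi_R=\sigma\}=\sigma u_R+H_\sigma(u_1,\dots,u_{R-1}),
\end{equation}
where $H_\sigma$ is a fixed minimum of affine functions.

\subsection{A capped majority}
Let $k=\lceil\log^2L\rceil$ and $n=2k$. Let $h(m)$ be the expected majority of $n+1$ iid signs with mean $m$. Passing from $2j-1$ to $2j+1$ signs adds $\binom{2j}j4^{-j}(1-m^2)^jm$ to this expectation. Hence
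\[
h(m)=m\,g(m),\qquad g(m)=\sum_{j=0}^k\binom{2j}j4^{-j}(1-m^2)^j.
\]
On $[-1,1]$ we have $1\le g\le k+1$, so Markov's polynomial inequality bounds each fixed derivative by $\Ot(1)$. The series converges for complex $m$ with $|1-m^2|<1$. Thus $g\to1/|m|$, with all derivatives, uniformly on $m_0\le|m|\le1$. Chernoff's bound gives
\begin{equation}\label{eq:chern}
1-h(m)\le2(1-m^2)^{(n+1)/2},\qquad m\ge0.
\end{equation}

For $n$ signs, count the $j\in\{0,\dots,k\}$ for which the first $2j$ sum to zero. Average this count over orderings and extend it multilinearly to a function $\gamma:[-1,1]^n\to[1,k+1]$. Then $\gamma(m,\dots,m)=g(m)$. The symmetrization of $Y_0\gamma(Y_1,\dots,Y_n)$ equals $\sgn\sum_{i=0}^nY_i$, because two symmetric functions of iid signs with equal expectations for all $m$ coincide.

Draw independent uniform cells $a_0,\dots,a_n$. Let $Y_0$ be the held-out call of $a_0$. If $a_i$ is the $r$th occurrence of its cell in $a_1,\dots,a_n$, let $Y_i$ be that cell's $r$th shuffled call when $r<R$, and zero otherwise. Set $\Gamma_0=\gamma(Y_1,\dots,Y_n)$, so that $T\Gamma_0=\E[Y_0\Gamma_0\mid y]$.

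Let $\mathcal E$ be the event that no cell occurs more than $R$ times in $a_0,\dots,a_n$. Its complement has probability $\Ot(L^{-R})$. On $\mathcal E$, define $\widetilde Y_i$ like $Y_i$, except that an $R$th occurrence reads the $R$th call. These $n+1$ calls are sampled without replacement within cells, so they are exchangeable given $\mathcal E$ and $y$. Consequently
\[
M(y):=\E[\widetilde Y_0\gamma(\widetilde Y_1,\dots,\widetilde Y_n)\mid\mathcal E,y]
=\E\Big[\sgn\sum_i\widetilde Y_i\;\Big|\;\mathcal E,y\Big]\in[-1,1].
\]
All the cells are distinct with probability $1-\Ot(1/L)$. Also, averaging $M$ under a judge gives the majority of $n+1$ iid calls, conditioned on $\mathcal E$. These two observations yield
\begin{equation}\label{eq:M}
M=h(u_1)+\Ot(1/L),\qquad \E_xM=h(m)+\Ot(L^{-R}),\qquad
\E_x(1-M)\le\frac{1-h(m)}{\Prob(\mathcal E)}.
\end{equation}

On $\mathcal E$, the sequences $Y$ and $\widetilde Y$ differ only if some $R$ of $a_1,\dots,a_n$ coincide. Outside an event of probability $\Ot(L^{-R})$, this is then the only coincidence among $a_0,\dots,a_n$. Each of the $\binom nR$ resulting events has probability $L^{1-R}(1+\Ot(1/L))$. Given one of them and $y$, the joint law of the calls is within $\Ot(1/L)$ in total variation of $Q$ on the $R$ positions, with independent signs of mean $u_1$ elsewhere. By symmetry and multilinearity,
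\begin{multline*}
T\Gamma_0=M-L^{1-R}u_1\binom nR\,\E_{\xi\sim Q}\big[\gamma(\xi_1,\dots,\xi_R,u_1,\dots,u_1)\\
-\gamma(\xi_1,\dots,\xi_{R-1},0,u_1,\dots,u_1)\big]+\Ot(L^{-R}).
\end{multline*}
The coefficient of $\xi_1\cdots\xi_R$ in the bracket is $\partial_1\cdots\partial_R\gamma=g^{(R)}(u_1)(n-R)!/n!$. Put $b=g^{(R)}/R!$. Uniformly in $y$, we obtain
\begin{equation}\label{eq:T0}
T\Gamma_0=M-L^{1-R}u_1\{b(u_1)u_R+\Psi(u_1,\dots,u_{R-1})\}+\Ot(L^{-R}),
\end{equation}
where the polynomial $\Psi$ has supremum and Lipschitz constant $\Ot(1)$ on $[-1,1]^{R-1}$.

\subsection{Giving the remainder the right sign}
The retained calls cannot estimate $u_R$, but they can estimate the bounds on it in Equation~\eqref{eq:slack}. Let $b_+,b_-$ be the positive and negative parts of $b$, and define
\[
\Theta=b_+H_{1}+b_-H_{-1},\qquad
\Gamma_1=\Gamma_0+L^{1-R}(\Psi-\Theta)(u'_1,\dots,u'_{R-1}).
\]
The function $\Psi-\Theta$ has supremum and Lipschitz constant $\Ot(1)$. Replacing $(m^{\rm h},u')$ by its conditional mean therefore costs $\Ot(L^{1/2-R})$, and Equation~\eqref{eq:T0} gives
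\begin{gather}
T\Gamma_1=M-L^{1-R}u_1\Delta+\Ot(L^{1/2-R}),\label{eq:T1}\\
\Delta:=b(u_1)u_R+\Theta=2^R|b(u_1)|\min\{Q(\xi):\xi_1\cdots\xi_R=\sgn b(u_1)\}\ge0,\notag
\end{gather}
with $\Delta=0$ when $b(u_1)=0$. On $u_1\ge m_0$, we have $b(u_1)\to(-1)^Ru_1^{-R-1}$ uniformly. For large $L$, the minimum there runs over patterns with an even number of positive entries. These include the all-negative pattern, whose probability is at most $(1-u_1)/2$. Taking $m_0=1/2$, and using $\Delta=\Ot(1)$ and the reflected argument elsewhere,
\begin{equation}\label{eq:D}
0\le\Delta\le\Ot(1)\,(1-|u_1|).
\end{equation}

Put $\varepsilon=L^{3/4-R}$. If $u_1\ge0$, Equations~\eqref{eq:M} and~\eqref{eq:T1} give $-o(1)\le T\Gamma_1\le1+o(\varepsilon)$, and the case $u_1\le0$ is symmetric. Thus
\begin{equation}\label{eq:almost}
|T\Gamma_1|\le1+o(\varepsilon)\ \text{ on all grids},\qquad
T\Gamma_1=\pm1+o(\varepsilon)\ \text{ on the grid of all }\pm1.
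\end{equation}

\subsection{Boundedness, safety, and error}\label{app:norm}
Let $I_\pm$ indicate that all retained calls equal $\pm1$. Define
\[
\Gamma=(1-\varepsilon)\Gamma_1+d_+I_++d_-I_-,\qquad f=T\Gamma,
\]
where $d_\pm=\varepsilon+o(\varepsilon)$ make $f=\pm1$ exactly on the two unanimous grids. On any other grid, the retained calls are unanimous with probability at most $1/2$, since every dissenting call must be held out. There $|f|\le1-\varepsilon/2+o(\varepsilon)\le1$. Hence $f$ is a rule, and
\begin{equation}\label{eq:f}
f=M-L^{1-R}u_1\Delta+O(\varepsilon)\,\1\{y\text{ is not unanimous}\}.
\end{equation}

\paragraph{Safety.}
The cap in $\Gamma_0$ is reached with probability $\Ot(L^{1-R})$, so $\E_x\Gamma=g(m)+o(1)$ uniformly. For $|m|\le1/2$, we have $g(m)\ge g(1/2)\to2$, and Equation~\eqref{eq:hold} gives safety. For $m\ge1/2$, the grid contains a negative call with probability at most $RL(1-m)/2$. Equations~\eqref{eq:chern}, \eqref{eq:M}, \eqref{eq:D}, and~\eqref{eq:f} give
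\begin{equation}\label{eq:safe}
1-F\le\big\{O((3/4)^{k})+\Ot(L^{1-R})+O(\varepsilon L)\big\}(1-m)=o(1)\,(1-m).
\end{equation}
The same argument applies for $m\le-1/2$.

\paragraph{Error.}
Let $m\ge m_0$. Then $\E_x(1-M)$ is smaller than every power of $1/L$. Outside an event of probability $e^{-c\sqrt L}$, every $u_j$ is within $L^{-1/4}$ of the $j$th moment of $\mu_x$. The limit of $b$ then gives $u_1\Delta=2c_R(\mu_x)+o(1)$. Taking expectations in Equation~\eqref{eq:f} yields $1-F=(2c_R(\mu_x)+o(1))L^{1-R}$. For $m\le-m_0$, we have $b(u_1)\to|u_1|^{-R-1}$, so the minimum runs over patterns with an even number of negative entries. This gives the reflected constant. \qed

\section{Close Items: Proofs}
\subsection{The closed-form rule}
We prove Proposition~\ref{prop:two}. Write $N(s)=\sqrt{s^2+16L}$. The rule is $T\Gamma$ with $\Gamma=N(L)/N(S')\ge1$, so safety follows once $|f|\le1$. Since $\E_xS'^2\le L^2m^2+L(1-m^2)$, Jensen's inequality gives
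\[
|F|\ge\Big(1+\frac{17(1-m^2)}{(L+16)m^2}\Big)^{-1/2}.
\]
The error bound follows from $(1+t)^{-1/2}\ge1-t/2$.

To bound $f$, let $d$ cells have disagreeing calls, and let $s$ be the sum of the common verdicts in the other cells. By symmetry take $s\ge0$, so $d\le L-s$. With $Z$ a sum of $d$ fair signs,
\[
f=\frac{N(L)}L\,\E\varphi(Z),\qquad\varphi(z)=\frac{s-z}{N(s+z)}.
\]
Pairing $Z$ with $-Z$ shows $f\ge0$. Put $\lambda=9/(16\sqrt L)$. Because $|(\log N)'|\le1/(8\sqrt L)$ and $N(s)\ge\max\{s,4\sqrt L\}$,
\[
\varphi''(z)=\frac{4s}{N(s+z)^3}+\frac{48L(z-s)}{N(s+z)^5}
\le\frac{4s+3|z|}{N(s+z)^3}\le\frac{4e^{\lambda|z|}}{N(s)^2}.
\]
Apply Taylor's formula, together with $e^t-1-t\le2(\cosh t-1)$, $\E\cosh(\lambda Z)\le e^{\lambda^2d/2}$, and $\lambda^2d/2<.16$. The result is
\[
\E\varphi(Z)\le\frac s{N(s)}+\frac{8(e^{\lambda^2d/2}-1)}{\lambda^2N(s)^2}\le\frac s{N(s)}+\frac{4.4\,d}{N(s)^2}.
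\]
Finally, a difference of squares gives
\[
\frac L{N(L)}-\frac s{N(s)}\ge\frac{N(L)}{2L}\cdot\frac{16L(L^2-s^2)}{N(L)^2N(s)^2}
\ge\frac{8L}{N(L)}\cdot\frac d{N(s)^2}.
\]
For $L\ge7$, we have $8L/N(L)\ge4.4$, so $f\le1$. \qed

\subsection{Two calls do not suffice}
Suppose Theorem~\ref{thm:local}(a) fails. Along a subsequence, there are then faithful rules whose excess error on the stated judges is at most $o(1)$. Fix $t>0$ and give every cell the mean $m=\tanh(t/\sqrt L)$. Since $F(0)=0$, the Neyman--Pearson lemma shows that no faithful rule beats the majority on this judge. The central limit theorem therefore gives $F\to\operatorname{erf}(t)$.

By Proposition~\ref{prop:factor}, $G$ is multilinear and nonnegative at the vertices of the cube. Multilinear interpolation gives
\[
\Lambda_L(t):=\frac{\cosh^L(t/\sqrt L)}{\sqrt L}\,G(m,\dots,m)
=\frac{2^{-L}}{\sqrt L}\sum_{z\in\{\pm1\}^L}G(z)\,e^{t\sum_az_a/\sqrt L}.
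\]
Thus $\Lambda_L(s+t)$ is a positive semidefinite kernel on $s,t>0$. The property passes to the pointwise limit $e^{t^2/2}\operatorname{erf}(t)/t$, which is a positive multiple of
\[
\Lambda(t)=\int_0^1e^{(1/2-r^2)t^2}\,dr.
\]
Apply the Cauchy--Schwarz inequality for this kernel to a first and a third divided difference, and let all nodes decrease to zero. This gives $\Lambda''(0)\Lambda^{(6)}(0)\ge\Lambda^{(4)}(0)^2$. But $\Lambda''(0)=1/3$, $\Lambda^{(4)}(0)=7/5$, and $\Lambda^{(6)}(0)=27/7$, and $9/7<49/25$. \qed

\subsection{Three calls suffice}
We prove Theorem~\ref{thm:local}(b) by adding to $\Gamma_1$ a term supported near a tied tally. Fix $\eta\in(0,1/4)$. Constants may depend on $\eta$ until the last step.

\paragraph{A deconvolution kernel.}
Let $\beta(\omega)=2(1-\omega/\Omega)/(\pi\omega)$ and $\psi(s)=\int_0^\Omega\beta(\omega)\sin(\omega s)\,d\omega$. The derivative of $\psi$ is a Fej\'er kernel, so $\psi$ is odd and increases from $-1$ to $1$. Choose $\Omega$ with $\psi(\eta)\ge1-\eta$. For $v\in[0,2]$, define
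\[
\kappa(s,v)=\int_0^\Omega\beta(\omega)\,e^{-v\omega^2/(2R)}\int_0^\omega e^{v\lambda^2/(2(R-1))}\cos(\lambda s)\,d\lambda\,d\omega.
\]
Write $W_q$ for a centered normal variable with variance $q$, and $\psi_v(s)=\E\psi(s+W_{v/R})$. Then
\begin{align}
\E\,\kappa(s+W,v)&=\psi_v(s)/s&&\text{for }W=W_{v/(R-1)},\label{eq:k1}\\
\E\,(s-(R-1)W)\,\kappa(s+W,v)&=\psi(s)&&\text{for }W=W_{v/(R(R-1))}.\label{eq:k2}
\end{align}
Indeed, taking expectations turns the inner integrand into $\cos(\lambda s)$ in the first case, and into $\partial_\lambda[e^{v\lambda^2/(2R)}\sin(\lambda s)]$ in the second.

Integration by parts bounds the inner integral, and each fixed derivative of it in $s$ or $v$, by $O(\min\{\omega,1/|s|\})$. Hence $\kappa$ and its derivatives are $O(\log(2+|s|)/(1+|s|))$. Each $\psi_v$ is odd and increasing with $\psi_v'(0)>0$. By compactness, $\psi_v(s)/s\ge c/(1+|s|)$ for some $c>0$.

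Let $w=(1-\eta-|h|)_+$, which has Lipschitz constant $\Ot(1)$. Since $R\ge3$, the statistic $u'_2$ is available. Set
\[
\Gamma_2=\sqrt L\;w(u'_1)\,\kappa(\sqrt L\,u'_1,\,1-u'_2).
\]

\paragraph{Its contribution to the rule.}
Condition on $y$, and put $s=\sqrt L\,u_1$ and $Z=\sqrt L(u'_1-u_1)$. Then $\sqrt L\,m^{\rm h}=s-(R-1)Z$. The variable $Z$ is a sum of $L$ independent centered terms of size $O(L^{-1/2})$. The held-out calls have average conditional variance $(R-1)(1-u_2)/R$, so $Z$ has variance $(1-u_2)/(R(R-1))$.

In $T\Gamma_2$, replace $w(u'_1)$ by $w(u_1)$ and $u'_2$ by $u_2$. This costs $\Ot(L^{-1/2})$, because $|s-(R-1)Z|/(1+|s+Z|)\le1+R|Z|$. The function $z\mapsto(s-(R-1)z)\kappa(s+z,1-u_2)$ has third derivative at most $\Ot(1)(1+z^2)$ in absolute value. Replacing the summands of $Z$ one at a time by normal variables of the same variance therefore costs another $\Ot(L^{-1/2})$. By Equation~\eqref{eq:k2}, uniformly in $y$,
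\begin{equation}\label{eq:near}
T\Gamma_2=w(u_1)\,\psi(\sqrt L\,u_1)+o(1).
\end{equation}

If $|h(u_1)|\le1-\eta/2$, Equations~\eqref{eq:M}, \eqref{eq:T1}, and~\eqref{eq:near} give $|T(\Gamma_1+\Gamma_2)|\le1-\eta/2+o(1)$. Otherwise $\Gamma_2\ne0$ requires $|u'_1-u_1|$ to exceed a fixed negative power of $\log L$. Hoeffding's inequality then makes $T\Gamma_2$ smaller than every power of $1/L$. For large $L$, this second case includes all grids with $|u_1|\ge\eta$, and $T\Gamma_2=0$ on unanimous grids. Hence $\Gamma_1+\Gamma_2$ satisfies Equation~\eqref{eq:almost}, and the normalization in Section~\ref{app:norm} turns it into a rule $f_\eta$. This rule satisfies Equation~\eqref{eq:f} with an additional term $O(1)\1\{|u_1|<\eta\}$.

\paragraph{Safety is preserved.}
For $|m|\ge1/2$, Chebyshev's inequality bounds the expectation of the additional term by $O((1-|m|)/L)$, so Equation~\eqref{eq:safe} and its reflection still hold. For $|m|\le1/2$, it suffices to show $\E_x\Gamma_2\ge-o(1)$.

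Put $t=\sqrt L\,m$ and $v=2\Uc$. Under the judge, $\sqrt L(u'_1-m)$ has variance $v/(R-1)$, and $1-u'_2$ has mean $v$. Repeat the two replacements above, now using $(1+|t+z|)^{-1}\le(1+|z|)/(1+|t|)$. Equation~\eqref{eq:k1} gives
\[
\E_x\Gamma_2\ge\frac{c\sqrt L\,w(m)-\Ot(1)}{1+|t|}.
\]
If $|t|\le L^{1/4}$, then $w(m)\ge1/2$ for large $L$, and the bound is positive. If $|t|>L^{1/4}$, the bound is at least $-\Ot(L^{-1/4})$. Thus $f_\eta$ is safe.

\paragraph{Agreement with the majority.}
Uniformly in $y$, we have $f_\eta=h(u_1)+w(u_1)\psi(\sqrt L\,u_1)+o(1)$. For $L\ge L(\eta)$, it follows that $f_\eta\sgn(u_1)\ge1-3\eta$ whenever $\sqrt L|u_1|\ge\eta$. We may also require $|f_\eta-f|\le\varepsilon$ whenever $|u_1|\ge\eta$, where $f$ is the rule of Section~\ref{app:upper}.

Now let $\eta=\eta_L\to0$ slowly enough that $L\ge L(\eta_L)$. The second property preserves the error expansion of Theorem~\ref{thm:law}(b). By the first, the probability of disagreeing with the majority is at most $3\eta_L/2+\Prob_x(\sqrt L|u_1|<\eta_L)$. The variance of $\sqrt L\,u_1$ is $2\Uc/R$. The Berry--Esseen inequality therefore bounds the last probability by $O(\eta_L+L^{-1/2})$, uniformly over $\Uc\ge u$. \qed

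\section{Safe Designs: Derivations}
We prove Proposition~\ref{prop:design}, taking $m>0$.

(a) Let $V_i\in\{-1,0,1\}$ be the mean of the two calls for the $i$th sampled prompt. These variables are iid with mean $m$, so Hoeffding's inequality gives the error bound. Let $q=\Prob(V_i\ne0)$. Given which variables are nonzero, those variables are iid signs with mean $m/q$. If there is at least one, their majority with fair ties has expectation at least $m/q$. This event has probability at least $q$, so $F\ge m$. For $n=2$,
\begin{equation}\label{eq:pair}
2\sgn(V_1+V_2)=V_1(1+\1\{V_2=0\})+V_2(1+\1\{V_1=0\}).
\end{equation}
Hence $F=m(1+\Prob(V_1=0))$. The probability of a split is the prompt average of $(1-x_{k,AB}x_{k,BA})/2$. This equals $\Uc$ plus the prompt average of $(x_{k,AB}-x_{k,BA})^2/4$, which is $2(\Uo+\Ui)$.

(b) For $j\ge1$, the first tally equals $j$ at least $(1+m)/(1-m)$ times as often as it equals $-j$. Given that the first stage decides, its error is therefore at most $(1-m)/2$. The second stage is independent and safe, so the procedure is safe. An error requires a first tally below $n^{2/3}$, and Hoeffding's inequality gives the stated exponential bound. The first stage decides wrongly with probability at most $e^{-n^{1/3}/2}$ for every $m>0$. The last claim now follows from Theorem~\ref{thm:local}(b). \qed

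\paragraph{The opening example.}
Four prompts have $\E V=.53$ and $\Prob(V=0)=.47$, and two have $V=-1$. Thus $m=.02$. Applying Equation~\eqref{eq:pair} to the 15 pairs of distinct prompts gives
\[
F=\frac{6(.53)(1.47)-8(.47)-1}{15}\approx-.0057,
\]
an accuracy of .497. Sampling with replacement gives $F=.02(1+\frac23\cdot.47)\approx.0263$, an accuracy of .513.

\end{document}
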